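# Algorithms & Lower Bounds for Exact Inference in Hierarchical Clustering with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference over hierarchical clusterings has applications in particle physics and genomics. The cluster trellis of Greenberg et al. performs it on $N$ elements in $O(3^N)$ operations, but stores $2^N$ values. We ask how much of its advantage over enumerating all $(2N-3)!!$ hierarchies is due to this storage. We show that the partition function, the MAP hierarchy, marginals and exact samples can all be obtained in polynomial space and $\kappa^N N^{O(1)}$ time, where $\kappa=\varphi^{\varphi+2}=5.7032\ldots$ and $\varphi$ is the golden ratio. We also prove that no sum-product or max-product program with subexponential memory achieves a smaller base. More generally, for every $S$ between $N$ and $2^N$, the best such program storing $S$ values takes $\kappa^N S^{-\Theta(\log(2N/\log S))}$ steps. The algorithm repeatedly builds and erases small sparse trellises. The lower bound shows that the memory of any such program acts as a sparse trellis that changes over time.

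## 1 Introduction

Hierarchical clustering describes data by a tree, such as the splitting history of a jet or the relations among tumor samples. When the tree is uncertain, one wants to sum, maximize or sample over all trees. We use the model of Greenberg et al. [1].

**Definition 1 (Hierarchical Clustering).** A *hierarchy* $H$ on a set $X$ of $N$ elements is a rooted binary tree, with unordered children, whose leaves are the elements of $X$. Each node is identified with its *cluster*, the set of elements below it.

**Definition 2 (Energy-based Hierarchical Clustering).** A *potential* $\psi$ assigns a positive number to each unordered pair of disjoint nonempty subsets of $X$. Set
$$\Phi(H)=\prod_{\text{siblings }\{X_L,X_R\}\text{ in }H}\psi(X_L,X_R),\qquad Z(X)=\sum_H\Phi(H).$$
The posterior is $P(H\mid X)=\Phi(H)/Z(X)$. We call $Z(X)$ the *partition function* and $\max_H\Phi(H)$ the *MAP value*.

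The cluster trellis [1] computes both quantities in $O(3^N)$ operations by memoizing one value for each subset of $X$. Its sparse variant stores fewer values, but omits hierarchies and is no longer exact. Enumeration is exact and stores almost nothing, but takes super-exponential time. This leaves a natural question: **what does exact inference cost when the trellis cannot be stored?**

We know of no earlier treatment of this question. The standard tool would be to guess a cluster holding between a third and two thirds of the elements and recurse, which leads to the base $27/4$, as it does for Steiner trees [4]. We find the best possible base within the following class of algorithms, which contains the trellis.

**Definition 3 (Semiring Program).** A *semiring program* with $S$ registers is a fixed sequence of steps. Each step writes to a register one of the following: a value $\psi(X_L,X_R)$, a nonnegative constant, or the sum or product of two previously written registers. The output is the last value written. For the MAP value, maximum replaces sum.

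The sequence may depend arbitrarily on $N$, and potentials may be reread freely. Let $T(N,S)$ be the least number of steps in a program with $S$ registers that outputs $Z(X)$ for every $\psi$. Throughout, $\log$ has base 2, and
$$\varphi=\frac{1+\sqrt5}{2},\qquad \kappa=\varphi^{\varphi+2}=5.7032\ldots,\qquad \Lambda=\log\frac{2N}{\log S}.$$

**Theorem 1.** *There are constants $c_1,c_2>0$ such that, for all large $N$ and all $N\le S\le 2^N$,*
$$\kappa^N S^{-c_1\Lambda}\;\le\;T(N,S)\;\le\;\kappa^N S^{-c_2\Lambda}.$$
*The same bounds hold for the MAP value.*

With polynomial memory, the cost is therefore $\kappa^N N^{-\Theta(\log N)}$. With $S=2^{\sigma N}$, the base is $\kappa\cdot2^{-\Theta(\sigma\log(2/\sigma))}$. In particular, $T(N,S)=\kappa^{N-o(N)}$ if and only if $S=2^{o(N)}$. So the super-exponential gain of the trellis over enumeration needs almost no memory, while any base below $\kappa$ needs exponential memory.

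**Contributions of this Paper.**

- **Exact inference in polynomial space.** We compute the partition function, the MAP hierarchy and marginals, and sample from the posterior, in $O(5.704^N)$ time for arbitrary potentials (§2).
- **A matching lower bound.** It holds for every semiring program, including those that only approximate $Z(X)$ (§3).
- **The value of additional memory.** The two bounds determine the speedup from $S$ registers up to a constant in its exponent.

## 2 Transient Cluster Trellis

### 2.1 Data Structure

The algorithm recurses both inside a cluster and outside it. To treat these cases alike, we attach an extra leaf $*$ to the root and regard the tree as unrooted.

A *frame* $\mathcal A$ is a partition of $X\cup\{*\}$ into $n\ge2$ sets, called *atoms*. A *tree on* $\mathcal A$ is an unrooted tree whose leaves are the atoms and whose inner nodes have degree three. An inner node divides the atoms into three branches $A,B,C$, and so divides $X\cup\{*\}$ into three parts. Its potential $\psi(A,B,C)$ is the value of $\psi$ on the two parts that avoid $*$. In this section, potentials may be zero.

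Let $Z(\mathcal A,\psi)$ be the sum, over trees on $\mathcal A$, of the product of their node potentials. It equals $1$ when $n=2$. For the frame $\mathcal X$ of $N+1$ singletons, it equals $Z(X)$.

For a nonempty proper subset $A\subset\mathcal A$, write $\bar A=\mathcal A\setminus A$. Let $\mathcal A[A]$ be the frame that keeps the atoms of $A$ and merges all others into one atom.

Fix a memory parameter $y\ge1$. A call on $\mathcal A$ chooses a set $Y$ of $\min(y,n)$ atoms and keeps three tables, which form its *transient trellis*. At any time, a table holds values $Z(\mathcal A[D],\psi)$ for sets $D$ that all agree outside $Y$. Each table thus has at most $2^y$ entries.

### 2.2 Computing the Partition Function

Order the subsets of $\mathcal A$ by cardinality, breaking ties lexicographically, and write $\prec$ for this order. A partition $(A,B,C)$ of $\mathcal A$ into nonempty sets is *central* if
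$$C\prec B\prec A\prec B\cup C.$$
Let $\psi^A$ be obtained from $\psi$ by setting $\psi(A,B,C)$ to zero whenever $A\prec B$ or $A\prec C$.

**Proposition 1.** *If $n\ge3$, then*
$$Z(\mathcal A,\psi)=\sum_{(A,B,C)\text{ central}}\psi(A,B,C)\,Z(\mathcal A[A],\psi)\,Z(\mathcal A[B],\psi)\,Z(\mathcal A[C],\psi).\tag{1}$$
*For each nonempty $A$ with $A\prec\bar A$, the terms with first part $A$ sum to*
$$Z(\mathcal A[A],\psi)\,Z(\mathcal A[\bar A],\psi^A).\tag{2}$$

The proof is in §A.1. Algorithm 1 uses the two-way split (2) when it is well balanced. Otherwise it uses the three-way split (1). In a three-way split the same part occurs in many terms, so the tables save work.

**Algorithm 1.** `PartitionFunction`$(\mathcal A,\psi)$, abbreviated `PF`

```
n ← |𝒜|;  if n = 2 then return 1
Y ← the first min(y, n) atoms;  θ ← n/φ² + |Y|/8;  Z ← 0

for each A with A ≺ Ā and |A| ≥ θ:
    Z ← Z + PF(𝒜[A], ψ) · PF(𝒜[Ā], ψ^A)

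for each A₀ ⊆ 𝒜∖Y:
    erase table 1
    for each B₀ ⊆ 𝒜∖(Y ∪ A₀):
        C₀ ← 𝒜∖(Y ∪ A₀ ∪ B₀);  erase tables 2 and 3
        for each central (A,B,C) with |A| < θ
                 and (A∖Y, B∖Y, C∖Y) = (A₀, B₀, C₀):
            read z_A, z_B, z_C from tables 1, 2, 3 respectively,
                 first filling any missing z_D with PF(𝒜[D], ψ)
            Z ← Z + ψ(A,B,C) · z_A · z_B · z_C
return Z
```

**Theorem 2.** *For $1\le y\le N$, Algorithm 1 on $\mathcal X$ computes $Z(X)$ as a semiring program with $O(2^y\log N)$ registers. Its running time, and hence its number of steps, is at most*
$$N^{O(1)}\,\kappa^N\,(6/7)^{\,y\lfloor1+\log_8(N/y)\rfloor}.$$
*Apart from the tables, it uses polynomially many bits of bookkeeping.*

The proof is in §A.2. We count arithmetic operations and evaluations of $\psi$ at unit cost. For $b$-bit integer potentials, every value has $O(N(b+\log N))$ bits, so $y=1$ gives polynomial space in the usual sense.

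### 2.3 Computing the MAP Hierarchy, Marginals and Samples

Since Proposition 1 counts every tree exactly once, the same recursion handles the other inference tasks of [1].

**Corollary 1.** *Within the time bound of Theorem 2 and space $2^yN^{O(1)}$, one can find a MAP hierarchy, compute the marginal probability of a given cluster or sub-hierarchy, and draw an exact sample from $P(H\mid X)$. The MAP value is computed by a semiring program with the bounds of Theorem 2.*

See §A.3 for the proof.

## 3 Lower Bound for Limited Memory

Call a semiring program *faithful* if, for every $\psi$, its output is within a factor of $Z(X)$ that does not depend on $\psi$. The factor may depend arbitrarily on $N$. Programs for $Z(X)$ and for the MAP value are both faithful.

### 3.1 Registers as a Sparse Trellis

A program need not store values indexed by clusters. Even so, its registers determine a small family of *live* clusters at each time.

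**Proposition 2.** *Consider a faithful program with $S$ registers and $T$ steps. There are families $\mathcal L_1,\dots,\mathcal L_T$ of subsets of $X$, each of size at most $2NS$, with the following property. Every hierarchy $H$ has an injective map $\tau_H$ from its non-singleton clusters to $\{1,\dots,T\}$ such that, whenever a non-singleton cluster $D$ has parent $D'$,*
$$\min\{\tau_H(D),\tau_H(D')\}\le t<\max\{\tau_H(D),\tau_H(D')\}\quad\Longrightarrow\quad D\in\mathcal L_t.$$

Here $\tau_H(D)$ is the step that reads the potential splitting $D$, for use in the term $\Phi(H)$. The proof is in §A.4.

### 3.2 Pruning Fibonacci Trees

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. The Fibonacci trees $G_1$ and $G_2$ are single leaves. For $d\ge3$, the root of $G_d$ has subtrees $G_{d-1}$ and $G_{d-2}$, so $G_d$ has $F_d$ leaves. The *weight* $w(U)$ of a node set $U$ is the number of leaves of $G_d$ in $U$.

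A *pruning* starts from all of $G_d$. It repeatedly deletes any edge of the remaining tree and discards the lighter side, breaking ties arbitrarily, until one node remains. The kept side always has positive weight, so the final node is a leaf. The *pieces* are the discarded sides and this final leaf.

**Proposition 3.** *Suppose a pruning of $G_d$, with $d\ge3$, has $r$ pieces.*

1. *For $0\le k\le d-2$, any $k$ discarded pieces have total weight at most $F_d-F_{d-k}$.*
2. *Summing over the pieces of positive weight,*
$$\sum_Q w(Q)\ln\frac{F_d}{w(Q)}\;\ge\;F_d\ln\kappa+\frac r2-O(d).$$

The proof is in §A.5. Part 1 covers any $k$ pieces, not just the first $k$. This matters because a program could make small cuts first in order to balance its later cuts.

The extremal pruning discards fractions $\varphi^{-2},\varphi^{-3},\dots$ of the leaves. The entropy of this distribution explains the constant:
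$$\sum_{j\ge2}\varphi^{-j}\ln\varphi^{j}=(\varphi+2)\ln\varphi=\ln\kappa.$$

### 3.3 Counting Steps

**Theorem 3.** *For $3\le N\le S\le2^N$, every faithful program with $S$ registers has at least $\kappa^NS^{-O(\Lambda)}$ steps.*

We distribute $X$ over the leaves of a Fibonacci tree and run a binary search over the steps of the program. The search prunes the tree and ends at a single step. By Proposition 2, that step nearly determines which elements lie in each piece. By Proposition 3, this is about $N\ln\kappa$ nats of information, so there must be about $\kappa^N$ steps.

The proof is in §A.6, and Theorem 1 is deduced in §A.7.

## 4 Related Work

The model, the inference tasks, and the full and sparse trellises are from [1]. Later work combines the trellis with A\* search, still with exponential worst-case space [2]. For recurrences with additional structure, subset convolution [16] and recent min-sum methods [17] beat $3^N$ time using exponential space. They do not apply to arbitrary potentials, which have $\Theta(3^N)$ independent values.

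Replacing tables by recursion goes back to Savitch [5] and Gurevich and Shelah [6], and gives base 4 for permutation problems. The algorithms closest to ours are the polynomial-space separator algorithms for Steiner tree. They have base $27/4$ in the number of terminals [4], or about 6 with a finer analysis [3]. Larger separators reduce the Steiner tree base to 4 [4]. Theorem 3 shows that this last improvement has no semiring analogue for hierarchical clustering. For counting linear extensions, Kozma and Tan [11] beat base 4 in polynomial space using inclusion-exclusion.

Fixing part of a solution and memoizing over the rest is the idea behind the tradeoffs of Koivisto and Parviainen [7] for permutation problems, recently improved in [8, 9, 10]. Our tables apply this idea at every level of a tree recursion, which produces the factor $\Lambda$. The barriers in that line of work concern algorithms built from set systems in a prescribed way, whereas Theorem 3 allows any sequence of semiring operations.

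A golden-ratio splitting threshold, with Fibonacci trees as the hard case, appears in the analysis of `git bisect` by Courtiel, Dorbec and Lecoq [12]. Their cost is the number of cuts. Ours is the entropy of the pieces, which requires Proposition 3.

Arguing through derivations of monomials, and transferring bounds between semirings, follow Jerrum and Snir [13]; see also Jukna [15]. The closest lower bound we know is the $4^{n-o(n)}$ bound of Shamir and Snir [14] for monotone formulas computing the permanent. Formulas cannot reuse intermediate values, while our programs can.

## 5 Conclusion

Exact inference in hierarchical clustering takes single-exponential time even in polynomial space. Among semiring programs with subexponential memory, the optimal base is $\varphi^{\varphi+2}$, and $S$ registers save a factor of $S^{\Theta(\Lambda)}$.

The results are asymptotic, and we report no experiments. The lower bound does not cover subtraction, branching on potential values, or methods designed for a particular $\psi$. We also do not match the constants $c_1$ and $c_2$, so the least memory that permits $3^{N+o(N)}$ steps remains open.

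## A Appendix

### A.1 Proof of Proposition 1

Each edge of a tree on $\mathcal A$ divides the atoms into two sides. Direct it toward the $\prec$-larger side. Since $n\ge3$, every leaf has an outgoing edge. An inner node with branches $A,B,C$ has at most one outgoing edge, because $A\succ B\cup C$ and $B\succ A\cup C$ would give $A\succ B\succ A$. A tree has one more node than it has edges, so exactly one node has no outgoing edge.

Name the branches of an inner node so that $C\prec B\prec A$. The node has no outgoing edge exactly when $A\prec B\cup C$. Hence each tree has exactly one node whose branches form a central triple.

The trees with central triple $(A,B,C)$ correspond bijectively to triples of trees on $\mathcal A[A]$, $\mathcal A[B]$ and $\mathcal A[C]$. In each of these, the merged atom takes the place of the central node. Every other inner node keeps its division of $X\cup\{*\}$, and hence its potential. This proves (1).

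For (2), note that $|\bar A|\ge2$. In a tree on $\mathcal A[\bar A]$, the merged atom is therefore adjacent to an inner node, whose other branches are some $C\prec B$. No other node has $\bigcup A$ as one of its three parts, so $\psi^A$ differs from $\psi$ at most at this node. There it equals $\psi(A,B,C)$ if the triple is central, and zero otherwise. Summing over $B,C$ and over the trees on $\mathcal A[B]$ and $\mathcal A[C]$ gives (2). ∎

### A.2 Proof of Theorem 2

**Depth, correctness and space.** Every recursive call is on a frame $\mathcal A[D]$. Either $|D|\le n/2$, or $D=\bar A$ and $|D|\le n-n/\varphi^2=n/\varphi$. The new number of atoms $n'=|D|+1$ thus satisfies
$$n'-\varphi^2\le (n-\varphi^2)/\varphi .$$
Since $\varphi^2<3$, the recursion has depth $O(\log N)$. Correctness follows from Proposition 1 by induction.

Each level uses $3\cdot2^y+O(1)$ registers. A modified potential is represented by the $O(\log N)$ pairs $(\mathcal A,A)$ that defined it, so its zeros can be recognized in polynomial time. The control flow does not depend on the values of $\psi$. The algorithm is therefore a semiring program.

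**One level of recursion.** Put $u=|Y|$. We claim that the recursive calls made directly by one call satisfy
$$\sum_{\text{calls on }\mathcal A[D]}\kappa^{|D|}\le4\,\kappa^n(6/7)^u.\tag{3}$$
There are four kinds of calls, and we bound each kind by $\kappa^n(6/7)^u$. We use the identities
$$\varphi^2=\varphi+1,\qquad \varphi^{-1}+\varphi^{-2}=1,\qquad 2\varphi^{-2}+\varphi^{-3}=1.$$

*Calls on a first part $A$, in either loop.* Each set $A$ causes at most one such call, and $|A|\le n/2$. Their contribution is at most $2^n\kappa^{n/2}=\kappa^n(2/\sqrt\kappa)^n$. This suffices because $2/\sqrt\kappa<0.838<6/7$ and $u\le n$.

*Calls on $\bar A$.* Here $a=|A|\ge\theta$, so $n-\varphi^2a\le-\varphi^2u/8$. Hence
$$\kappa^{n-a}=\kappa^n\,\varphi^{\,n-\varphi^2a}\,\varphi^{-2a-(n-a)}\le\kappa^n\,\varphi^{-\varphi^2u/8}\,\varphi^{-2a-(n-a)}.$$
Over all subsets $A$, the last factor sums to $(\varphi^{-2}+\varphi^{-1})^n=1$. Also $\varphi^{-\varphi^2/8}<0.855<6/7$.

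*Calls that fill table 2.* There is at most one for each key $(A_0,B_0,C_0,B\cap Y)$. It is triggered by a central triple with sizes $a\ge b\ge c$ and $a<\theta$. For these sizes,
$$(\varphi+2)b+2a+2b+3c=3n-a+\varphi^2b\le3n+\varphi a\le(\varphi+2)n+\varphi u/8 .$$
Each atom of $Y$ contributes at least 2 to $2a+2b+3c$. Therefore
$$\kappa^b\le\kappa^n\,\varphi^{(\varphi/8-2)u}\,\varphi^{-2|A_0|-2|B_0|-3|C_0|}.$$
Over all $(A_0,B_0,C_0)$, the last factor sums to $(2\varphi^{-2}+\varphi^{-3})^{n-u}=1$. There are $2^u$ choices of $B\cap Y$, and $2\varphi^{\varphi/8-2}<0.843<6/7$.

*Calls that fill table 3.* The same argument applies with keys $(A_0,B_0,C_0,C\cap Y)$, since $\kappa^c\le\kappa^b$. This proves (3).

**All levels.** Count one unit of work for each step and for each candidate examined by a loop. A unit takes polynomial time, and a call does $O(3^n)$ units of work outside its recursive calls.

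Call an integer $\ell\ge0$ *admissible* for $n$ if $\ell=0$ or $n\ge8^{\ell-1}y$. We show that, for a large absolute constant $K$, a call with $n$ atoms and recursion height $h$ does at most
$$K^{h+1}\kappa^n(6/7)^{y\ell}\tag{4}$$
units of work in total, for every admissible $\ell$. The proof is by induction on $h$.

Admissibility gives $y\ell\le n$, so $3^n\le\kappa^n(6/7)^{y\ell}$. This handles $h=0$ and the nonrecursive work. If $\ell=0$, the induction step follows directly from (3).

If $\ell\ge1$, then $u=y$, and by (3) it suffices to show that $\ell-1$ is admissible for every recursive call. This is trivial for $\ell=1$. For $\ell\ge2$ we have $y\le n/8$. Both sets in the first loop have size at least $\theta>n/8$. All three sets in the second loop have size at least
$$n-2\theta=n/\varphi^3-y/4>n/8.$$
So $\ell-1$ is admissible, which proves (4).

Finally, take $n=N+1$, $h=O(\log N)$ and $\ell=\lfloor1+\log_8(N/y)\rfloor$. ∎

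### A.3 Proof of Corollary 1

*MAP.* The bijections in §A.1 also prove Proposition 1 with maximum in place of sum. Make this replacement in Algorithm 1. To recover the hierarchy, keep with each nonzero value a tree that attains it.

*Marginals.* Cutting the edge above a cluster $D$ shows that the hierarchies containing $D$ have total potential $Z(\mathcal X[D],\psi)\,Z(\mathcal X[\bar D],\psi)$. For a fixed sub-hierarchy on $D$, replace the first factor by its potential. Then divide by $Z(X)$. The two frames have at most $N+1$ atoms. The expression $\kappa^n(6/7)^{y\ell}$ in (4), with $\ell$ the largest admissible value, needs one check when $n$ decreases, because $\ell$ may drop. We avoid this by running Algorithm 1 on $\mathcal X$ itself, with $\psi(X_L,X_R)$ set to zero whenever $X_L$ or $X_R$ crosses a required cluster, meaning that they intersect and neither contains the other. A binary hierarchy contains a set exactly when none of its clusters crosses that set. So this run gives the same numerator within the stated bound.

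*Sampling.* Each call with a positive value also returns a random tree, which is stored with that value. When a positive term $z$ is added and the running sum becomes $Z$, use fresh randomness to replace the current tree with probability $z/Z$. The replacement is assembled from the trees of that term's factors.

The probabilities telescope, so the surviving term is chosen in proportion to its value, independently of all trees returned by recursive calls. Its factors come from distinct calls. By induction, their trees are independent and correctly distributed. Proposition 1 then shows that the assembled tree has probability proportional to its potential. ∎

### A.4 Proof of Proposition 2

**Derivations.** A *derivation* of a step is a rooted tree labelled by steps. A product step has two children, the steps that last wrote its operands. A sum or maximum step has one child, chosen from those two steps. Each leaf is a step that reads a potential or a positive constant.

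Regard the values of $\psi$ as variables. The *monomial* of a derivation is the product of the variables at its leaves. The monomials of a step are those of its derivations.

**The output monomials are exactly the $\Phi(H)$.** There is no cancellation, so the output is within a $\psi$-independent factor of its largest monomial. Likewise, $Z(X)$ is within such a factor of the largest $\Phi(H)$.

Substitute $\psi=e^{\lambda x}$ for an arbitrary real vector $x$, and let $\lambda\to\infty$. By faithfulness, the two sets of exponent vectors have the same maximum in every direction $x$. Hence they have the same convex hull. The exponent vectors of the $\Phi(H)$ are 0/1 vectors, so each is a vertex of this hull, and the hull has no other integer points. The two sets are therefore equal.

For each $H$, fix a derivation of the output with monomial $\Phi(H)$. Each variable of $\Phi(H)$ occurs at exactly one leaf. Let $\tau_H(D)$ be the step at the leaf whose variable splits $D$. This map is injective, since a step reads only one variable.

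**Boundaries.** In the free abelian group with a generator $[D]$ for each $D\subseteq X$, define
$$\partial\psi(X_L,X_R)=[X_L\cup X_R]-[X_L]-[X_R],$$
and extend $\partial$ additively to monomials. For every $H$,
$$\partial\Phi(H)=[X]-\sum_{x\in X}[\{x\}].$$

Call a step *used* if it occurs in some derivation of the output. Suppose it occurs there with monomial $\nu$, and the whole derivation has monomial $\mu\nu$. If $\nu'$ is another monomial of that step, substituting its derivation shows that $\mu\nu'$ is also an output monomial. Hence $\partial\nu'=\partial\nu$.

So each used step has a well-defined boundary. Since $\nu$ divides some $\Phi(H)$, this boundary involves at most $2N-1$ sets. Let $\mathcal L_t$ consist of the sets with nonzero coefficient in the boundary of some used step whose value is in a register after step $t$. Then $|\mathcal L_t|\le2NS$.

**Liveness.** Let $D$, $D'$ and $t$ be as in the statement. In the derivation fixed for $H$, start at the earlier of the two leaves for $D$ and $D'$ and move toward the root. Let $g$ be the last node on this path whose step is at most $t$. Its parent is executed after step $t$, so the value of $g$ is in a register after step $t$.

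The monomial at $g$ contains the earlier variable but not the later one. These are the only two variables of $\Phi(H)$ whose boundaries involve $[D]$. So $[D]$ has coefficient $\pm1$ in the boundary of $g$, and $D\in\mathcal L_t$. ∎

### A.5 Proof of Proposition 3

A node has *rank* $i$ if it is the root of a copy of $G_i$ in the recursive construction. Ranks increase toward the root, and the ranks of siblings differ by one.

**Part 1.** Let $q_1\ge q_2\ge\cdots$ be the discarded weights, padded with zeros. Suppose $k\le d-2$ is the least index with $q_1+\dots+q_k>F_d-F_{d-k}$. Put $j=d-k\ge2$. Minimality gives
$$q_k>F_{j+1}-F_j=F_{j-1}.$$

Mark the $k$ edges whose deletion discarded these $k$ pieces. Remove only the marked edges from $G_d$, and let $W$ be the component containing the final leaf.

The set $W$ avoids the $k$ pieces, so $w(W)<F_j$. It also contains the side kept when the last marked edge was deleted. That side was at least as heavy as the piece then discarded, so $w(W)\ge q_k$. Thus
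$$F_{j-1}<w(W)<F_j.\tag{5}$$

Each marked edge has $W$ on one side and its discarded piece on the other. Both sides therefore weigh more than $F_{j-1}$, so the lower endpoint of the edge has rank at least $j$.

Consider the nodes $v$ whose entire subtree lies in $W$ and that are maximal with this property. Their subtrees partition the leaves in $W$. None of them is the root of $G_d$, since $k\ge1$. There are two cases.

- If the edge above $v$ is marked, then $v$ has rank at least $j$.
- Otherwise the parent of $v$ lies in $W$. By maximality, the subtree of $v$'s sibling contains the lower endpoint of a marked edge. The sibling then has rank at least $j$, so $v$ has rank at least $j-1$.

Hence $w(W)$ is a sum of numbers $F_i$ with $i\ge j-1$. Since $2F_{j-1}\ge F_j$, no such sum satisfies (5). This contradiction proves Part 1.

**Part 2.** The discarded weights sum to $F_d-1=F_{d-2}+\dots+F_1$. Part 1 says that they are majorized by $(F_{d-2},\dots,F_1,0,\dots)$.

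Put $f(0)=0$ and $f(q)=q\ln q+1$ for integers $q\ge1$. The successive differences of $f$ are $1,\,2\ln2,\dots$, and they increase. So the piecewise linear extension of $f$ is convex, and Karamata's inequality gives $\sum_i f(q_i)\le\sum_{i=1}^{d-2}f(F_i)$.

Let $p$ be the number of pieces of positive weight, including the final leaf. The inequality becomes
$$\sum_iq_i\ln q_i+(p-1)\le\sum_{i=1}^{d-2}F_i\ln F_i+(d-2).$$
It follows that
$$\sum_Qw(Q)\ln\frac{F_d}{w(Q)}\ge\sum_{i=1}^{d-2}F_i\ln\frac{F_d}{F_i}+p-d.\tag{6}$$

Binet's formula gives $\ln(F_d/F_i)=(d-i)\ln\varphi+O(\varphi^{-2i})$. By induction on $d$,
$$\sum_{i=1}^{d-2}(d-i)F_i=F_{d+2}+F_d-d-2=(\varphi+2)F_d-O(d).$$
So the sum on the right of (6) is $F_d\ln\kappa-O(d)$.

It remains to show that $p\ge r/2$. Contract each piece to a point, obtaining a rooted tree with $r$ nodes. A piece of weight zero consists of $s\ge1$ inner nodes of $G_d$, so it has $s+1\ge2$ children in the contracted tree. Thus all leaves of the contracted tree have positive weight. In any rooted tree, the leaves outnumber the nodes with at least two children. Hence $r<2p$. ∎

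### A.6 Proof of Theorem 3

Let $K\ge2$ be an absolute constant, chosen at the end. We may assume $T\le\kappa^N$. We may also assume $N\ge2K\ln S$, since otherwise $\kappa^N\le S^{O(1)}$ and the claim is trivial.

Let $d\ge3$ be the largest index with $F_d\le N/(K\ln S)$, and put $\rho=N/F_d$. Then
$$K\ln S\le\rho<2K\ln S,\qquad d=O(\Lambda).$$

**Assignments.** Number the leaves of $G_d$ from left to right. An *assignment* $\pi$ sends the elements of $X$ to leaves, with exactly $\lfloor i\rho\rfloor-\lfloor(i-1)\rho\rfloor\ge2$ elements sent to leaf $i$.

Let $X_v$ be the set of elements sent to the subtree of a node $v$. Fix a hierarchy $H(\pi)$ containing every $X_v$, completed arbitrarily within each leaf. Write $\tau(v)=\tau_{H(\pi)}(X_v)$.

**Binary search over steps.** Put $h=\lceil\log T\rceil=O(N)$, and set $\mathcal L_t=\emptyset$ for $t>T$. We maintain an interval $I$ and a connected node set $U$ with $\tau(U)\subseteq I$. Initially $I=\{1,\dots,2^h\}$ and $U$ is all of $G_d$. Repeat the following $h$ times.

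1. Let $t$ be the last point of the first half of $I$.
2. While $U$ has an edge with $\tau\le t$ at one end and $\tau>t$ at the other, delete that edge and discard the lighter side.
3. Since $U$ is connected, $\tau(U)$ now lies in one half of $I$. Replace $I$ by that half.

At the end $I=\{t^*\}$ for some $t^*\le T$, and $U$ is a single node because $\tau$ is injective. So the search is a pruning of $G_d$.

The $h$ midpoints $t$ are determined by $t^*$. By Proposition 2, the cluster $X_v$ below each deleted edge belongs to $\mathcal L_t$ for one of these midpoints.

**Records.** The *record* of $\pi$ consists of $t^*$, the deleted edges, and the cluster below each deleted edge. Given $t^*$, each edge has at most $2N$ possibilities and each cluster has at most $2NSh$. Since $S\ge N$, the number of records with $r$ pieces is at most
$$T\,(4N^2Sh)^{r-1}\le T\,S^{O(r)}.\tag{7}$$

**Assignments per record.** A record determines the set of elements sent to each piece $Q$. It is the cluster at the top of $Q$, minus the clusters below the deleted edges that leave $Q$ downward. Let $N_Q$ be the size of this set. The fraction of assignments with a given record is at most
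$$\frac{\prod_QN_Q!}{N!}\le(N+1)^r\exp\Big(-\sum_QN_Q\ln\frac N{N_Q}\Big).\tag{8}$$
This is the standard entropy bound on multinomial coefficients [18, Theorem 11.1.3]. Terms with $N_Q=0$ are read as zero.

The leaves below a node $v$ are consecutive, so $|X_v|$ differs by less than 1 from $\rho$ times their number. Each deleted edge borders two pieces, so
$$\sum_Q|N_Q-\rho\,w(Q)|\le2r.$$
Moreover, $N_Q=0$ exactly when $w(Q)=0$. On $[1,N]$, the function $x\ln(N/x)$ has derivative at most $1+\ln N$ in absolute value. Proposition 3 now gives
$$\begin{aligned}\sum_QN_Q\ln\frac N{N_Q}&\ge\rho\sum_Qw(Q)\ln\frac{F_d}{w(Q)}-O(r\ln N)\\&\ge N\ln\kappa+\frac{\rho r}2-O(\rho d)-O(r\ln N).\end{aligned}\tag{9}$$

**Summing over records.** Every assignment has a record. Combining (7), (8) and (9),
$$1\le T\,\kappa^{-N}e^{O(\rho d)}\sum_{r\ge1}S^{K_1r}e^{-\rho r/2},$$
where $K_1$ is an absolute constant that does not depend on $K$. Choose $K=2K_1+2$. The sum is then at most $\sum_{r\ge1}S^{-r}\le1$. Therefore
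$$T\ge\kappa^Ne^{-O(\rho d)}=\kappa^NS^{-O(\Lambda)}.$$
∎

### A.7 Proof of Theorem 1

The lower bounds follow from Theorem 3.

For the upper bounds, apply Theorem 2 and Corollary 1 with $y=\lceil\frac12\log S\rceil$. For large $N$, the program uses $O(\sqrt S\log N)\le S$ registers. Its number of steps is at most
$$N^{O(1)}\kappa^N2^{-\Omega(\Lambda\log S)}.$$
If $\log S\le\sqrt N$, then $\Lambda\log S\ge\frac12\log^2N$. Otherwise $\Lambda\log S\ge\sqrt N$. In both cases the last factor absorbs $N^{O(1)}$, leaving $\kappa^NS^{-\Omega(\Lambda)}$. ∎
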